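# Cones of Block Matrices and the Traveling Salesman Problem: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the symmetric traveling salesman problem on the cones generated by sum matrices and by the block enlargements of finitely many fixed patterns. The symmetric Monge matrices and the Kalmanson matrices form two such cones. For every such cone, three explicit inequalities on the patterns tell whether the problem is strongly NP-hard or solvable in $n^{O(\log n)}$ time. If no pattern has a zero off the diagonal, the solvable cases are polynomial. In general the bound is best possible under the Exponential Time Hypothesis, which makes the problem on one of these cones neither polynomially solvable nor NP-hard.

*Key Words:* Combinatorial optimization, traveling salesman problem, Monge matrix, cone, computational complexity.

## 1 Introduction

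A symmetric rational $k\times k$ matrix $D=(d_{pq})$ with zero diagonal is called a *pattern*. An $n\times n$ matrix $G$ is a *blow-up* of $D$ if

$$G(i,j)=d_{\varphi(i)\varphi(j)}\qquad\text{for some nondecreasing map }\varphi:\{1,\dots,n\}\to\{1,\dots,k\}.$$

Thus the cities are cut into consecutive, possibly empty *blocks*, and distances depend only on the blocks. For a set $\Gamma$ of patterns, $\operatorname{cone}(\Gamma)$ consists of all nonnegative combinations of blow-ups of these patterns, plus arbitrary *sum matrices* $(u_i+u_j)$. Diagonal entries of distance matrices are ignored. By TSP($\Gamma$) we denote the *traveling salesman problem* on rational matrices from $\operatorname{cone}(\Gamma)$. The matrix is given by its entries only.

The additive characterization of Rudolf and Woeginger [13] says that the symmetric Monge matrices form the cone of the single pattern $S$ below. The Kalmanson matrices form the cone of $K$ (cf. [3]).

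$$S=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad K=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

On both cones the TSP is easy (Supnick [14], Kalmanson [12]). Rudolf and Woeginger reproved Supnick's theorem by inspecting the generators, and they proposed to treat further cones in this way. Many solvable cases are known (see the survey [2]). The closest systematic result is due to Deineko, Klinz, Tiskin and Woeginger [5], who classified the finitely many *four-point conditions*. These compare two of the three perfect matchings on four cities.

In this paper we settle for *every* finite set of generating patterns whether the TSP is NP-hard, assuming that NP-hard problems have no quasi-polynomial algorithms. The question is modeled on the classification of valued constraint languages (cf. [4]). Consider the following conditions, each required for all indices $p\le q\le r\le s$:

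$$d_{ps}+d_{qr}\le d_{pr}+d_{qs},\tag{1}$$

$$|d_{pq}-d_{qr}|\le d_{pr},\tag{2}$$

$$d_{pq}+d_{rs}\le d_{pr}+d_{qs}\quad\text{whenever } d_{pr}=0\text{ or }d_{qs}=0.\tag{3}$$

A pattern $D$ is of *type A* if it satisfies (1), of *type B* if $-D$ satisfies (1) and (2), and of *type C* if it satisfies (2) and (3). For every fixed finite set $\Gamma$ we prove the following (Theorems 2.4 and 3.9).

- If all patterns are of type A, or all are of type B, then TSP($\Gamma$) is polynomially solvable.
- If all patterns are of type C, then TSP($\Gamma$) is solvable in $n^{O(\log n)}$ time. It is polynomially solvable if moreover no pattern has a zero off the diagonal.
- In every other case TSP($\Gamma$) is strongly NP-hard.

We also give a finite set of type C patterns whose TSP has no $n^{o(\log n)}$ algorithm under the Exponential Time Hypothesis, ETH (Theorem 4.2). Under ETH, therefore, these cones do not split into polynomial and NP-hard ones.

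The patterns $S$, $K$, $-S$ and $-K$ are of types C, A, A and B, respectively. Every metric with positive distances is of type C, so that *any* finite set of finite metrics generates a polynomial case. One example is the metric on four points with $d_{13}=d_{24}=1$ and all other distances 2. Its cone violates each of the six four-point inequalities.

Two ingredients are known, and we include short proofs of them. Type A leads to the relaxed Kalmanson matrices, which are polynomially solvable by [5]. One of our hard cases is the one-sided Monge TSP of Deineko and Tiskin [6]. Our algorithms need $\Gamma$ to be finite, and their exponents depend on $\Gamma$. Hence our classification complements the one in [5] and does not contain it.

## 2 The Hard Cones

For $0\le g\le n$, *gap* $g$ lies between the cities $g$ and $g+1$. An edge $ab$ with $a<b$ has *left end* $a$ and *right end* $b$, and it lies *over* the gaps $a,\dots,b-1$. For a matrix $G$ and an edge set $R$, let $G(R)$ be the total cost of $R$. We use the following matrices.

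- For gaps $g\le h$, the 0-1 matrix $Q^{gh}$ marks the edges over both $g$ and $h$. These are the blow-ups of $S$, i.e. the matrices $T^{(ij)}$ of [13].
- $Z^g=Q^{gg}$, and $\Lambda=\sum_g Z^g=(|i-j|)$.
- For an interval $I$ of cities, $\delta_I$ marks the edges *leaving* $I$, i.e. those with exactly one end in $I$. For a single city $v$, the matrix $\delta_v$ is a sum matrix.

*Observation 2.1:*

(i) $\delta_{(g,h]}=Z^g+Z^h-2Q^{gh}$.

(ii) *Every symmetric matrix $C$ equals $\sum_{1\le g\le h<n}\mu_{gh}Q^{gh}$, where*
$$\mu_{gh}=c_{g,h+1}+c_{g+1,h}-c_{gh}-c_{g+1,h+1}$$
*and $c_{ij}$ is read as $0$ for $i\ge j$.*

(iii) *Each of (1), (2), (3) is inherited by blow-ups and is invariant under reversing the order of the indices.*

(iv) *Condition (2) implies $D\ge0$, and it implies $d_{uv}\le d_{uo}+d_{vo}$ unless $o$ lies strictly between $u$ and $v$.* □

*Lemma 2.2: If $D$ violates (2), then $\operatorname{cone}(\{D\})$ contains $-Z^g$ for all $g$.*

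*Proof:* Let $p\le q\le r$ violate (2). If $d_{pr}<0$, use a blow-up with two blocks. Otherwise we may assume by symmetry that $d_{pq}>d_{pr}+d_{qr}$. Map the cities before $g$ to $p$, city $g$ to $q$, and the rest to $r$. This blow-up equals $xZ^{g-1}+yZ^g$ plus a multiple of $\delta_g$, where
$$y=\tfrac12(d_{pr}+d_{qr}-d_{pq})<0,\qquad x=d_{pr}-y>0 .$$
Since $Z^0=0$, the claim follows by induction on $g$. □

*Lemma 2.3: If $D$ satisfies (2) and violates (3), then $\operatorname{cone}(\{D\})$ contains every symmetric matrix.*

*Proof:* By symmetry, let $d_{qs}=0$ and $\gamma:=d_{pq}+d_{rs}-d_{pr}>0$. Condition (2) gives $d_{qr}=d_{rs}$ and $\eta:=d_{ps}-d_{pq}\ge0$.

Let $E^{ij}$ mark the single edge $ij$. We show by induction on $u$ that the cone contains $\pm E^{uv}$ for all $v>u$. By the induction hypothesis, edges with left end smaller than $u$ may be disregarded.

Map $[1,u]$, $(u,v)$, $\{v\}$, $(v,n]$ to $p,q,r,s$, and subtract $d_{rs}\delta_v+d_{pq}\delta_u$ from this blow-up. What remains is
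$$-\gamma E^{uv}+\eta\sum_{j>v}E^{uj}.$$
Downward induction on $v$ puts every $-E^{uv}$ into the cone. Finally $E^{uv}=\delta_u-\sum_{j\ne u,v}E^{uj}$. □

*Theorem 2.4: (Hard cones). Suppose that none of the types A, B, C is shared by all patterns in $\Gamma$. Then TSP($\Gamma$) is strongly NP-hard.*

*Proof:* If all patterns satisfy (2), then one of them violates (3), and Lemma 2.3 applies. So assume that some pattern violates (2). By Lemma 2.2, all $-Z^g$ lie in the cone.

Call $\sigma(p,q,r,s)=d_{ps}+d_{qr}-d_{pr}-d_{qs}$ a *defect* of $D$, where $p\le q\le r\le s$. Some pattern is not of type A, so a positive defect occurs. We reduce from the Hamiltonian cycle problem for connected induced subgraphs $H$ of the planar integer grid, which is NP-complete [11].

(Case 1). A negative defect occurs as well. The graph $H$ is bipartite, and we may assume that its sides are $[1,m]$ and $(m,2m]$. For $1\le g<m<h<2m$, map $[1,g]$, $(g,m]$, $(m,h]$, $(h,2m]$ to $p,q,r,s$. On the edges between the two sides, this blow-up agrees with $\sigma(p,q,r,s)\,Q^{gh}$ up to a sum matrix.

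On these edges, the matrices $Q^{gh}$ and the sum matrices span all cost functions. Both signs are available. So we can compute a matrix $C'$ in the cone which, between the sides, is 0 on the edges of $H$ and 1 elsewhere. Its entries are polynomially bounded and have a fixed denominator.

For polynomially large $M$, all optimal tours for $C'-MZ^m$ alternate between the sides. The optimum is $-2mM$ if and only if $H$ is Hamiltonian. (A related argument appears in [7].)

(Case 2). No negative defect occurs. Then $-D$ satisfies (1) for every $D\in\Gamma$. Some pattern $D$ is not of type B, so $-D$ violates (2). By Lemma 2.2, applied to $-D$, the cone also contains all $+Z^g$.

If $\sigma(p,q,r,s)>0$, then $\sigma(p,q,q,s)=\sigma(p,q,q,r)+\sigma(p,q,r,s)>0$. Mapping $[1,g]$, $(g,h]$, $(h,n]$ to $p,q,s$ gives the blow-up
$$d_{pq}Z^g+d_{qs}Z^h+\sigma(p,q,q,s)\,Q^{gh}.$$
Hence the cone contains every $Q^{gh}$. By Observation 2.1(i) it contains $-Q^{gh}$ for $h\le g+1$. So it contains every matrix with $\mu_{gh}\ge0$ for all $h\ge g+2$. These are the matrices for which hardness was shown in [6].

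For completeness, let the vertices $(x,y)$ of $H$ have coordinates in $[0,M-2]$. Sort them by their values $\pi=M(x+y)+x$, and put
$$c_{ij}=(\pi_j-\pi_i-M)(\pi_j-\pi_i-M-1)\qquad(i<j).$$
This is a convex function of $\pi_j-\pi_i$, so $\mu_{gh}\ge 0$ for $h\ge g+2$. It vanishes on the edges of $H$ and is positive elsewhere. □

## 3 The Solvable Cones

In this section $\Gamma$ is finite, and the patterns are scaled to have integer entries. Let $\beta\ge2$ be an integer with $\beta\ge k\max|d_{pq}|$ for every pattern in $\Gamma$, where $k$ is its order. An edge of nonzero cost in a blow-up $G$ lies over a boundary between blocks. Therefore

$$|G(R)|\le j\beta\quad\text{if at most $j$ edges of $R$ lie over each gap.}\tag{4}$$

Every tour is given an orientation, so each of its edges has the direction *forward* (left to right) or *backward*. Edges $ab$ and $cd$ *cross* if $a<c<b<d$, and they are *nested* if $a<c<d<b$. In the next observation, edges are written with the left end first.

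*Observation 3.1:*

(i) *Let $ab$ and $a'b'$ be vertex-disjoint edges of a tour. Replace them by $aa',bb'$ if they have the same direction, and by $ab',a'b$ otherwise. This* exchange *yields a tour.*

(ii) *For a crossing or nested pair $ab,a'b'$, call its replacement by $ab',a'b$ a* swap. *Let $e,e',f,f'$ be four edges in this cyclic order along a tour. Suppose that each of $\{e,f\}$ and $\{e',f'\}$ is a crossing or nested pair of edges with equal directions. Then swapping both pairs yields a tour.* □

Part (i) is the usual 2-opt move. In (ii), the first swap splits the tour into two cycles and the second one merges them.

A tour has *width at most $w$* if the set of all cities can be split recursively into two parts, down to single cities, so that every set that occurs is a union of at most $w$ intervals and is left by at most $w$ edges of the tour.

*Observation 3.2: A cheapest tour of width at most $w$ can be found with $n^{O(w)}$ arithmetic operations.*

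*Proof:* Use dynamic programming. A state consists of a union $X$ of at most $w$ intervals, at most $w$ edges leaving $X$, and a pairing of these edges. Its value is the least cost of a system of disjoint paths, assembled from smaller states, that covers $X$ and links the paired edges. There are $n^{O(w)}$ states. Each is computed by trying all pairs of smaller states. Closing a cycle is allowed only in the last step, where exactly one cycle must arise. □

It remains to find optimal tours of small width. For a tour $T$, write $z_g=Z^g(T)$ and $q_{gh}=Q^{gh}(T)$. An interval $(g,h]$ is a *hill* if $z_x\ge\max(z_g,z_h)$ for all its *inner* gaps $x$, i.e. for $g<x<h$. The interval $(0,n]$ is a hill. Splitting a hill at an inner gap with smallest $z_x$ gives two hills. Hence:

$$\text{if every hill is left by at most $w$ edges of $T$, then $T$ has width at most $w$.}\tag{5}$$

The next lemma is the only place where (3) is used.

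*Lemma 3.3: Let $G$ satisfy (2) and (3), and let $G(x,y)=0$ with $x<y$. Let $u,u'\in[x,y]$, and let $v,v'$ be both at most $x$ or both at least $y$. Then*
$$G(u,u')+G(v,v')\le G(u,v)+G(u',v').$$

*Proof:* By symmetry, let $v,v'\le x$. Condition (3) for $v\le x\le u\le y$ gives $G(v,x)+G(u,y)\le G(u,v)$, and likewise for $v',u'$. By Observation 2.1(iv),
$$G(v,v')\le G(v,x)+G(v',x),\qquad G(u,u')\le G(u,y)+G(u',y).$$
Adding these proves the claim. □

In Lemmas 3.4 to 3.6, all patterns are of type C and $C\in\operatorname{cone}(\Gamma)$. The tour $T$ is optimal for $C$ and, subject to this, minimizes $\Lambda(T)$.

*Lemma 3.4: Let $m=\beta+1$ and $N=4m^2$. Then $T$ does not contain two sets $E,F$ of $N$ edges each such that every edge of $E$ crosses every edge of $F$.*

*Proof:* Suppose that it does. Let $x$ be the first city such that one of the sets, say $E$, has $2m^2$ edges with left end at most $x$. Crossing edges have no common end, so $F$ has $2m^2$ edges with left end greater than $x$.

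From each of these two subsets keep $m^2$ edges of the same direction. Such edges are vertex-disjoint, since they lie over a common gap. By the Erdős–Szekeres theorem [8] we can select edges $a_sb_s\in E$ and $c_sd_s\in F$, $1\le s\le m$, such that each of the four sequences is monotone. All $a$'s precede all $c$'s, these precede all $b$'s, and these precede all $d$'s.

Consider the $2(m-1)$ exchanges of two consecutive edges in one of the two families. For a matrix $G$, they change the cost by
$$\Delta_s(G)=G(a_s,a_{s+1})+G(b_s,b_{s+1})-G(a_s,b_s)-G(a_{s+1},b_{s+1})$$
and by the analogous quantities $\Delta'_s(G)$ for the $c$'s and $d$'s. We claim that every blow-up $G$ satisfies
$$\sum_s\Delta_s(G)+\sum_s\Delta'_s(G)\le0.\tag{6}$$

This is clear if no term is positive. Suppose that some $\Delta_s(G)$ is positive. Every edge $c_td_t$ has the $b$'s between its ends and the $a$'s to its left. So Lemma 3.3 shows that $G(c_t,d_t)\ge1$ for all $t$. By (4), the new edges of either family cost at most $\beta$ in total. The left side of (6) is therefore at most $2\beta-2(m-1)=0$. The case $\Delta'_s(G)>0$ is symmetric.

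Sum matrices contribute nothing to (6), so (6) also holds for $C$. Hence one of the exchanges does not increase the cost. Each of them decreases $\Lambda$, a contradiction. □

The next proof follows Gromov's approximation of hyperbolic spaces by trees [9]. For the logarithmic treewidth of related intersection graphs, see An, Oh and Xue [1].

*Lemma 3.5: Every hill is left by at most $4+2N\lceil\log_2n\rceil$ edges of $T$.*

*Proof:* Let $x\le y\le x'$ be gaps. The difference $q_{xy}-q_{xx'}$ counts the edges from $[1,x]$ to $(y,x']$. The difference $q_{yx'}-q_{xx'}$ counts the edges from $(x,y]$ to $(x',n]$. Every edge of the first kind crosses every edge of the second kind. By Lemma 3.4,
$$q_{xx'}\ge\min(q_{xy},q_{yx'})-N.\tag{7}$$

Let $(g,h]$ be a hill with at least two cities. For $g\le x<h$ we have
$$q_{x,x+1}\ge\max(z_x,z_{x+1})-2\ge\max(z_g,z_h)-2.$$
Repeated halving with (7) gives $q_{gh}\ge\max(z_g,z_h)-2-N\lceil\log_2n\rceil$. Now apply Observation 2.1(i). □

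*Lemma 3.6: If no pattern has a zero off the diagonal, then every hill is left by at most $4\beta$ edges of $T$.*

*Proof:* Suppose that $I=(g,h]$ is a hill with $\delta_I(T)>4\beta$. Let $R$ be the set of edges of $T$ with at least one end in $I$. The number of edges of $R$ over an inner gap $x$ of $I$ is
$$z_x-q_{gh}\ge\tfrac12\delta_I(T)>2\beta.$$

Consider all edge sets $R'$ that complete $T\setminus R$ to a tour and contain no edge from the left of $I$ to the right of $I$. The set $R$ is one of them. Choose $R'$ with $\Lambda(R')$ minimal. If two edges of $R'$ with the same direction lay over a common gap, their exchange would give a better choice. So at most two edges of $R'$ lie over each gap.

Let $G$ be a blow-up. If an inner gap of $I$ separates two of its blocks, then (4) gives $G(R')\le2\beta<G(R)$.

Otherwise $I$ lies inside one block. Fix $o\in I$. Every edge $uv\in R$ costs exactly $G(u,o)+G(v,o)$. Every edge $uv\in R'$ costs at most $G(u,o)+G(v,o)$, by Observation 2.1(iv) applied to the first or the last city of $I$. Since $R$ and $R'$ have the same degrees, again $G(R')\le G(R)$.

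Thus $C(R')\le C(R)$. The same argument applies to the matrices $Z^x$, with strict inequality for the inner gaps of $I$. So $\Lambda(R')<\Lambda(R)$, a contradiction. □

We turn to types A and B. A swap turns a crossing pair into a nested one and vice versa. It preserves $\Lambda$, and the sum $\Lambda_2$ of the squared edge lengths is larger for the nested pair.

- For type A, call crossing pairs *bad*, and let $T$ be an optimal tour that maximizes $\Lambda_2$.
- For type B, call nested pairs *bad*, and let $T$ be an optimal tour that maximizes $\Lambda$ and then minimizes $\Lambda_2$.

By (1), swapping a bad pair never increases the cost. So Observation 3.1 gives in both cases:

$(*)$ *The edges of a bad pair have the same direction. No two bad pairs $\{e,f\}$, $\{e',f'\}$ appear along $T$ in the cyclic order $e,e',f,f'$.*

*Lemma 3.7: If all patterns are of type A, then every hill is left by at most 14 edges of $T$.*

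*Proof:* Let $I=(g,h]$ be a hill other than $(0,n]$. A *pass* is a maximal subpath of $T$ inside $I$, together with its two leaving edges.

Consider two passes $P,P'$ that both run between the left and the right of $I$. Let $v$ be the smallest city of $I$ on them, say on $P$. Let $ab$ be the edge of $P'$ with $a\le g<b$. The part of $P$ from $v$ to its right end stays to the right of $a$, and it gets past $b$ without visiting it. So it contains an edge crossing $ab$. Hence any two such passes contain a bad pair. Given four of them in cyclic order, the pairs in the first and third and in the second and fourth would contradict $(*)$. So there are at most three.

Next we count the passes with both ends on the left. Let $b$ be the last city of $I$ that is joined to a city $a\le g$. We may assume that $ab$ is forward. By $(*)$, no backward edge crosses it. So every backward edge over gap $b-1$ also lies over gap $g$, except possibly one that ends in $b$.

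Exactly half of the edges over any gap are backward, and $z_{b-1}\ge z_g$. Therefore at most one backward edge over gap $g$ has its right end in $(g,b)$. At most one has its right end in $b$. Each pass with both ends on the left contains one of these edges, so there are at most two such passes. The same holds on the right, which gives at most seven passes in all. □

*Lemma 3.8: If all patterns are of type B, then $T$ has width at most $144(\beta+1)$.*

*Proof:* Put $m=\beta+1$. Up to a sum matrix, $-C$ is a nonnegative combination of matrices $G$ that satisfy (1), (2) and (4). They also satisfy (3). Indeed, if $d_{qs}=0$, then (2) gives $d_{pq}=d_{ps}$ and $d_{rs}=d_{qr}$, so that (3) becomes (1). The case $d_{pr}=0$ is symmetric.

(Step 1). *There are no edges $e_1,\dots,e_{2m}$ in $T$ such that each lies strictly to the left of the next.*

Otherwise consider the $m$ exchanges of $e_s$ with $e_{s+m}$. Suppose that exchange $s$ decreases $G$. A new edge of any other exchange has one of $e_s,e_{s+m}$ between its ends and the other one outside. By Lemma 3.3 it has $G$-cost at least 1. By (4), the $m$ changes of $G$ then add up to at least $2(m-1)-\beta\ge0$.

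So the changes of $G$ have a nonnegative sum in any case, and the changes of $C$ have a nonpositive sum. Hence some exchange does not increase $C$. It increases $\Lambda$, a contradiction.

(Step 2). Let $L_g$ be the set of edges of $T$ with left end at most $g$, and $R_h$ the set of those with right end at most $h$. Put $\theta(g,h)=|L_g|-|R_h|$. We claim that
$$\min\bigl(|L_g\setminus R_h|,\ |R_h\setminus L_g|\bigr)\le2,\qquad\text{and hence}\qquad|L_g\,\triangle\,R_h|\le|\theta(g,h)|+4.\tag{8}$$

Every edge of $L_g\setminus R_h$ forms a nested pair with every edge of $R_h\setminus L_g$. Take three edges from the first set and two from the second. The three cut the tour into three sections, one of which avoids the other two edges. This gives a cyclic order $e,e',f,f'$ with $e,e'$ in the first set and $f,f'$ in the second, contrary to $(*)$.

(Step 3). Let $g_0=0$, and let $g_{i+1}$ be the largest gap $h$ with $\theta(g_i,h)\ge0$. Then $\theta(g_i,g_{i+1})\in\{0,1\}$. Since $R_{g+1}\subseteq L_g$, the sequence increases strictly until it reaches $g_k=n$. We claim that $k<12m$.

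Let $i+6\le k$, and let $y$ edges have their left end in $(g_i,g_{i+5}]$. The interval $(g_{i+1},g_{i+5}]$ contains at most $y$ left ends and at most
$$|R_{g_{i+5}}|-|R_{g_{i+1}}|\le|L_{g_{i+5}}|-|L_{g_i}|+1=y+1$$
right ends. It has at least four cities, so $2y+1\ge8$ and $y\ge4$. By (8), at most three of these $y$ edges end beyond $g_{i+6}$. So $(g_i,g_{i+6}]$ contains an edge, and Step 1 gives $k<12m$.

(Step 4). We grow a set $X=\bigcup_{i<k}(g_i,x_i]$ one city at a time, from $x_i=g_i$ to $x_i=g_{i+1}$. We maintain $|\theta(x_i,x_{i+1})|\le2$ for $i<k-1$.

Call $i$ *finished* if $x_i=g_{i+1}$. Increase $x_i$ by one for the smallest unfinished $i$ such that $i=k-1$, or $i+1$ is finished, or $\theta(x_i,x_{i+1})\le0$. The largest unfinished index qualifies, so $i$ exists. Only two values change, each by at most 2.

- The value $\theta(x_i,x_{i+1})$ may grow. It was nonpositive, or else $i+1$ is finished and it stays at most $\theta(g_{i+1},g_{i+2})\le1$.
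- The value $\theta(x_{i-1},x_i)$ may drop. It was positive by the minimality of $i$, or else $i-1$ is finished and it stays at least $\theta(g_i,g_{i+1})\ge0$.

So the invariant is kept. By (8), the edges with left end in $(g_i,x_i]$ and those with right end in $(g_{i+1},x_{i+1}]$ differ in at most 12 edges. Moreover $(g_0,g_1]$ contains no right end, and $(g_{k-1},g_k]$ contains no left end. Hence $X$ is always left by at most $12k$ edges, and it is a union of at most $k$ intervals. This chain of sets bounds the width by $12k$. □

Observation 3.2, statement (5) and Lemmas 3.5 to 3.8 yield the positive half of the classification.

*Theorem 3.9: (Solvable cones). Let $\Gamma$ be a fixed finite set of patterns.*

(i) *If all patterns are of type A, or all are of type B, then TSP($\Gamma$) is polynomially solvable.*

(ii) *If all patterns are of type C, then TSP($\Gamma$) is solvable with $n^{O(\log n)}$ arithmetic operations.*

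(iii) *If all patterns are of type C and none has a zero off the diagonal, then TSP($\Gamma$) is polynomially solvable.* □

## 4 A Cone of Intermediate Complexity

Call a pattern of order $k\ge3$ a *loop pattern* if its first and last rows are equal and all off-diagonal entries other than $d_{1k}=d_{k1}=0$ lie in $\{1,2\}$. A loop pattern satisfies the triangle inequality and hence (2). Condition (3) concerns only its zeros and holds with equality. Let $\Gamma^*$ consist of $S$ and all loop patterns of order at most 42. This is a finite set of type C patterns, and it contains $K$.

By [10], ETH implies that 3-SAT with $m$ clauses cannot be solved in $2^{o(m)}$ time. We encode such a formula by $2^{O(\sqrt m)}$ cities.

Let $t=\lceil\sqrt m\,\rceil$, and divide the clauses into $t$ groups of at most $t$ clauses. A *state* is a pair $(\ell,\alpha)$, where $\alpha$ assigns values to the variables of group $\ell$ and satisfies this group. Number the states $1,\dots,N$, adding unused numbers if needed so that $N\ge2$. Then $N\le 2^{O(t)}$.

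**The cities.** A *cluster* is an interval of $N+1$ cities, numbered locally $0,\dots,N$. A *domino* consists of two consecutive clusters. An edge joins a domino to something on its right if it starts in the right cluster, and to something on its left if it starts in the left cluster.

We place $3t^22^t$ *stations* in a row. Station $i$ has *level* $\min(t,1+\nu)$, where $2^\nu$ is the largest power of two dividing $i$. Every level has at least $3t^2$ stations. Between two stations of level greater than $\ell$ there is one of level $\ell$. Such ruler-like layouts are familiar from graphs of logarithmic treewidth.

For each $\ell<\ell'$ and each variable $x$ common to groups $\ell$ and $\ell'$, one station of level $\ell'$ is made a *switch* for $(\ell,\ell',x)$. It consists of six dominoes $U,U',Y,Y',V,V'$ in this order. Every other station is a single domino.

Finally there are single cities $o_0,\dots,o_t$, the *terminals*. Those with even index lie to the left of all stations and the others to the right, with larger indices further out. Altogether $2^t\le n\le2^{O(t)}$.

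**The strands.** Strand $\ell$ runs between $o_{\ell-1}$ and $o_\ell$. From left to right, it stops at all stations of level $\ell$ and at all switches in which $\ell$ is the smaller index. At a switch for $(\ell,\ell',x)$, strand $\ell$ arrives at $U$ and departs from $V$, while strand $\ell'$ arrives at $U'$ and departs from $V'$. A *link* is a connection between consecutive stops of a strand, terminals included. It prescribes the clusters or terminals to be joined, but not the cities within the clusters.

A tour is *legal* if the following conditions hold.

(a) Every cluster is left by exactly two edges, and its cities $0$ and $N$ are adjacent.

(b) The two clusters of every domino are joined by an edge.

(c) In every switch, $\{U,U'\}$ is joined to $\{Y,Y'\}$ by a perfect matching, and so is $\{Y,Y'\}$ to $\{V,V'\}$.

(d) All links and the edge $o_to_0$ are present.

Legal tours exist. At each switch we may use either $UYV$ and $U'Y'V'$, or $UY'V$ and $U'YV'$.

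*Lemma 4.1: In time polynomial in $n$ one can compute an integer matrix $C_0\in\operatorname{cone}(\Gamma^*)$ whose optimal tours are exactly the legal tours.*

*Proof:* We impose the requirements one by one, using $O(n)$ blow-ups $G_1,\dots,G_J$ with entries in $\{0,1,2\}$. Among the tours that meet the earlier requirements, $G_j$ will be minimized exactly by those that meet requirement $j$. Then $C_0=\sum_j(2n+1)^{J-j}G_j$ has the desired property.

For (a), take a cluster $I$ with extreme cities $u,v$. The matrix $\delta_I+\delta_u+\delta_v-E^{uv}$ is a blow-up of a loop pattern of order five. A tour costs at least 5, with equality exactly if (a) holds for $I$. From now on, contracting the clusters turns each tour under consideration into a Hamiltonian cycle. In particular, two clusters or terminals are joined at most once.

For the other requirements, let $I_1,\dots,I_k$ be consecutive intervals with $k\le40$, and mark some pairs of them. Take $\sum_i\delta_{I_i}$ and subtract 1 on all edges between marked pairs. This is a blow-up of a loop pattern. If every $\delta_{I_i}$ is constant on the remaining tours, then minimizing it maximizes the number of edges between marked pairs.

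For (b) and (c), let the $I_i$ be the clusters of one station. For (b), mark the two clusters of a domino. For a matching in (c), mark its four possible connections. After (b), each cluster involved has just one free edge, so the maximum of two is attained exactly by the perfect matchings.

The links are imposed strand by strand, in the order $\ell=1,\dots,t$. Consider a link of strand $\ell$. Between its two stops lie

- no station of level $\ell$ and at most one of higher level,
- possibly the terminal $o_0$, and
- otherwise only stations of level less than $\ell$ and terminals $o_j$ with $1\le j\le\ell-2$.

All edges leaving the stations and terminals of the last kind are links that have already been imposed.

Now partition the interval spanned by the link. Split the two stops and the higher station into single clusters, keep terminal stops and $o_0$ as singletons, and group the rest into at most three intervals. This gives at most $3\cdot12+1+3=40$ intervals. Each is left by a constant number of edges. Marking the first and the last one imposes the link.

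After all links are imposed, only $o_t$ and $o_0$ have a free edge, so they are joined. □

*Theorem 4.2: (Optimality of the quasi-polynomial bound). Under ETH, TSP($\Gamma^*$) cannot be solved in $n^{o(\log n)}$ time, even for entries with polynomially many bits. Under ETH it is therefore neither polynomially solvable nor NP-hard.*

*Proof:* In a legal tour, every cluster has one edge leaving to the left and one leaving to the right. Hence $z_g$ is the same for all legal tours at every gap that is not inside a cluster. The same is true of the number of edges that jump over a given cluster.

Call the edges with an end in a cluster its *own* edges. They form a path from the left of the cluster to its right. So an odd number of them lies over each of the $N$ inner gaps, and the edge $\{0,N\}$ is always one of these. If it were the only one at two gaps, the cities between these gaps would be cut off. So the own edges contribute at least $3N-2$ to $\Lambda$ on the inner gaps.

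Say that a cluster is *in state $u$*, $1\le u\le N$, if its own edges form the path
$$\text{left},\ u-1,\ u-2,\ \dots,\ 0,\ N,\ N-1,\ \dots,\ u,\ \text{right}.$$
This attains the bound $3N-2$. So a legal tour minimizes $\Lambda$ among the legal tours if and only if every cluster attains the bound.

Next we declare some states *admissible* for the clusters of each domino.

- A single domino of level $\ell$ admits all states $(\ell,\alpha)$.
- In a switch for $(\ell,\ell',x)$, the dominoes $U,V$ admit all states $(\ell,\alpha)$, and $U',V'$ admit all states $(\ell',\alpha)$.
- $Y$ admits $(\ell,\alpha)$ if $\alpha(x)=0$, and $(\ell',\alpha)$ if $\alpha(x)=1$.
- $Y'$ admits $(\ell,\alpha)$ if $\alpha(x)=1$, and $(\ell',\alpha)$ if $\alpha(x)=0$.

Let $B$ be the 0-1 matrix that vanishes exactly on the following edges:

- edges at terminals;
- inside a cluster, edges between consecutive cities and the edge $\{0,N\}$;
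- edges from city $u$ of a cluster to city $u-1$ of a cluster further right, where $u$ is admissible for both.

We claim that the formula is satisfiable if and only if some $\Lambda$-minimal legal tour has $B$-cost zero.

A satisfying assignment restricts to a state $(\ell,\alpha_\ell)$ for each group. Put all clusters of strand $\ell$ into this state, and route each switch according to the value of its variable. This gives the required tour.

Conversely, let such a tour be given. Inside a cluster it uses the cycle $0,1,\dots,N,0$ minus one edge $\{u-1,u\}$. Only the gap between $u-1$ and $u$ can then lie under a single own edge. By minimality it does, and so the cluster is in state $u$. Since the $B$-cost is zero, clusters joined by an edge are in the same state, and this state is admissible for both.

In a switch, the state of $U$ is thus passed through $Y$ or $Y'$ to $V$ or $V'$. It must reach $V$, as $V'$ does not admit it. Likewise the state of $U'$ reaches $V'$. So each strand $\ell$ carries a single state $(\ell,\alpha_\ell)$. If $U$ is joined to $Y$, then $\alpha_\ell(x)=\alpha_{\ell'}(x)=0$. Otherwise both values are 1. Hence the $\alpha_\ell$ agree on common variables and together satisfy the formula. This proves the claim.

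It remains to combine the three objectives inside the cone. In the expansion of $B$ from Observation 2.1(ii), we have $|\mu_{gh}|\le2$ and $\mu_{gg}\ge0$. The matrices $Q^{gh}$ are blow-ups of $S$. For $g<h$, the matrix $Z^g+Z^h-2Q^{gh}$ is a blow-up of $K$. So each negative coefficient is absorbed by at most one copy of $Z^g$ and one of $Z^h$. It follows that $B+2n\Lambda\in\operatorname{cone}(\Gamma^*)$.

The optimal tours for
$$C=3n^3\,C_0+2n\Lambda+B\ \in\ \operatorname{cone}(\Gamma^*)$$
are legal, minimize $\Lambda$ among the legal tours, and then minimize $B$. So the optimum decides the formula. As $\log n=\Theta(\sqrt m)$, an $n^{o(\log n)}$ algorithm would solve 3-SAT in $2^{o(m)}$ time.

Finally, if TSP($\Gamma^*$) were NP-hard, Theorem 3.9(ii) would solve 3-SAT in quasi-polynomial time. This also contradicts ETH. □

## 5 Conclusion

We classified the symmetric TSP on all cones generated by finitely many block patterns into strongly NP-hard cases and cases solvable in $n^{O(\log n)}$ time. Under ETH this running time cannot be improved in general. For patterns without off-diagonal zeros, the classification separates polynomial from NP-hard cases. Lemma 2.3 also gives a simple alternative for finite sets of patterns that satisfy the triangle inequality: either their cone contains every symmetric matrix, or its TSP is solvable in quasi-polynomial time.

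Some questions remain open. We do not know exactly which sets of type C patterns with off-diagonal zeros are polynomially solvable. It would also be interesting to classify asymmetric patterns, and to recognize the matrices that belong to a given cone after the cities are renumbered.
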